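# A short stability proof for a dynamical system implementation of strictly convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Aeyels and De Smet that implements a minimization problem with linear equality constraints as the globally asymptotically stable equilibrium point of a dynamical system. The cost is continuously differentiable and strictly convex, with a surjective gradient, and the constraints are consistent. The multipliers are a continuously differentiable function of the state. This function satisfies a growth condition, and the symmetric part of its Jacobian matrix is positive definite except at isolated points.

The proof rests on one estimate: a solution that crosses a small annulus loses a fixed amount of the Lyapunov function. The existence, attractivity and stability of the equilibrium point all follow from it. No invariance principle, multiplier rule or second derivative of the cost is needed. Separable costs, non-separable costs and the minimum cost flow problem are treated together. If the constraint matrix does not have full row rank, stability is relative to an invariant affine subspace.

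## 1 Introduction

In this paper we give an elementary proof of the stability theorem of Aeyels and De Smet [2, theorem 1], under no additional assumptions. The same proof covers its versions for network flows and for non-separable costs [2, theorems 2 and 3]. The cost is differentiable and strictly convex with a surjective gradient, and the multiplier map satisfies the conditions (C1)–(C3) of section 4.

The proof in [2] shows that a Lyapunov function is radially unbounded, applies the invariance principle, and then determines the largest invariant subset of the set where the derivative vanishes. It is adapted twice, each time with a new proof of unboundedness. We know of no other proof in this generality. Our simplification is to prove first that there is *at most* one equilibrium point. The derivative of the Lyapunov function then vanishes only at isolated points, and a length estimate traps a solution near any point at which it accumulates. Invariant sets never enter, and it does not matter whether the Jacobian matrix is singular at that point. The same estimate gives Lyapunov stability, and a single inequality replaces the three proofs of unboundedness.

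The Lyapunov function and the integral (8) are taken from [2], and the inequality (6) is a variant, free of rank assumptions, of the one in [2, section A.4]. The formula (5) is standard convex duality [8, section 26]. The length estimate is the classical annulus argument of stability theory, associated with Marachkov (see [7]), and we use it the way Łojasiewicz's length bound is used for gradient systems (see [1]). Our contribution is the arrangement that makes these elementary steps sufficient. (Related flow controllers are studied in [4, 5]. When the Jacobian matrix is symmetric and positive definite everywhere, the system is a Hessian gradient flow of the type considered in [3]; neither property is assumed here.)

Sections 2 and 3 describe the problem and the system. Section 4 contains the proof, and section 5 reads off the three theorems of [2].

## 2 Problem formulation

Let $U:\mathbb{R}^M\to\mathbb{R}$ be continuously differentiable and strictly convex, with $\nabla U:\mathbb{R}^M\to\mathbb{R}^M$ surjective. Let $A\in\mathbb{R}^{N\times M}$ have arbitrary rank, and let $b=Ay^0$ for some $y^0\in\mathbb{R}^M$. The problem $(\mathcal P)$ asks for the minimum of $U(y)$ subject to $Ay=b$.

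The map $\nabla U$ has a continuous inverse. For a separable cost this is clear, since each $U_i'$ is an increasing bijection of $\mathbb{R}$. The general case is checked in the appendix. For $\lambda\in\mathbb{R}^N$ put

$$V(\lambda)\triangleq\max_{y\in\mathbb{R}^M}\left\{\lambda^T(Ay-b)-U(y)\right\}. \tag{1}$$

The expression in braces is strictly concave in $y$. Its maximum is therefore attained exactly at its stationary point

$$\tilde y(\lambda)\triangleq(\nabla U)^{-1}(A^T\lambda), \tag{2}$$

which depends continuously on $\lambda$. On the set $\{y:Ay=b\}$ the expression equals $-U(y)$. Hence

$$A\tilde y(\lambda)=b\quad\Longrightarrow\quad \tilde y(\lambda)\text{ is the unique solution of }(\mathcal P). \tag{3}$$

## 3 Dynamical system description

Given a continuously differentiable map $\tilde\lambda:\mathbb{R}^N\to\mathbb{R}^N$, the system of [2] is

$$\dot x=f(x)\triangleq b-A\tilde y(\tilde\lambda(x)). \tag{4}$$

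By (3), every equilibrium point is mapped by $\tilde y\circ\tilde\lambda$ to the unique solution of $(\mathcal P)$.

Since $f$ takes its values in $\operatorname{im}A$, a solution stays in the translate of $\operatorname{im}A$ in which it starts. We fix one such translate $L$ as the state space. If $A$ has full row rank, then $L=\mathbb{R}^N$.

The field $f$ is continuous but need not be locally Lipschitz: $\dot x=-x^{1/3}$ is an instance of (4). We therefore do not assume uniqueness of solutions, and a *solution* means any maximal solution in $L$. From the theory of differential equations we use only Peano's existence theorem and the continuation theorem [6, chapter II]. These state that, for a continuous field, a maximal solution starts at every point, and that one which stays in a compact set in forward time is defined for all $t\ge0$.

An equilibrium point $x^e$ is *globally asymptotically stable in $L$* if every solution converges to $x^e$ and, for each $\varepsilon>0$, all solutions starting close enough to $x^e$ stay within distance $\varepsilon$ of it for $t\geq 0$.

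## 4 Stability

Let $\mathcal S(x)$ be the symmetric part of the Jacobian matrix of $\tilde\lambda$ at $x$. The assumptions are:

(C1) $\mathcal S(x)$ is positive semi-definite for all $x\in\mathbb{R}^N$;

(C2) every point of the closed set $Z\triangleq\{x\in\mathbb{R}^N:\det\mathcal S(x)=0\}$ is isolated in $Z$;

(C3) $\|A^T\tilde\lambda(x)\|\to\infty$ as $\|x\|\to\infty$ with $x\in L$.

In particular, $\mathcal S$ is positive definite outside $Z$.

*The Lyapunov function.* Taking $y=\tilde y(\lambda)$ in the maximum that defines $V(\mu)$, and then exchanging $\lambda$ and $\mu$, gives

$$(\mu-\lambda)^T\big(A\tilde y(\lambda)-b\big)\le V(\mu)-V(\lambda)\le(\mu-\lambda)^T\big(A\tilde y(\mu)-b\big).$$

As $\tilde y$ is continuous, $V$ is differentiable, with

$$\nabla V(\lambda)=A\tilde y(\lambda)-b. \tag{5}$$

Restricting the maximum in (1) to the points $y=y^0+u$ with $\|u\|\le1$ gives

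$$V(\lambda)\ge\|A^T\lambda\|-\max_{\|u\|\le1}U(y^0+u). \tag{6}$$

Put $W\triangleq V\circ\tilde\lambda$ and $g\triangleq f^T\mathcal S f$. The function $g$ is continuous, and it is non-negative by (C1). By (5) and the chain rule, every solution satisfies

$$\frac{d}{dt}W(x(t))=-g(x(t))\le0. \tag{7}$$

By (6) and (C3), the sublevel sets of $W$ in $L$ are compact. So every solution is bounded in forward time and defined for all $t\ge0$, and $W(x(t))$ decreases to a finite limit.

*There is at most one equilibrium point in $L$.* Let $p$ and $p+d$ be equilibrium points in $L$. Both yield the unique solution of $(\mathcal P)$, so $A^T\tilde\lambda(p+d)=A^T\tilde\lambda(p)$ by (2). Since $d\in\operatorname{im}A$, it follows that

$$0=d^T\big(\tilde\lambda(p+d)-\tilde\lambda(p)\big)=\int_0^1 d^T\mathcal S(p+\tau d)\,d\;\mathrm{d}\tau. \tag{8}$$

The integrand is continuous and non-negative, so it vanishes identically. If $d\ne0$, the whole segment lies in $Z$, which (C2) excludes. Thus $d=0$.

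A zero of $g$ is either an equilibrium point or a point of $Z$. Consequently, *every* $p\in L$ has a punctured neighborhood in $L$ on which $g>0$. This leads to the key estimate.

**Proposition 1.** *Assume (C1) and (C2), and let $p\in L$. For each sufficiently small $r>0$ there is a $\delta>0$ such that, for every solution $x$ and all times $s\le t$,*

$$\|x(s)-p\|\le r\quad\text{and}\quad W(x(s))-W(x(t))<\delta\quad\Longrightarrow\quad\|x(t)-p\|<2r.$$

*Proof.* For small $r$, the function $g$ is positive on the compact annulus $R\triangleq\{z\in L:r\le\|z-p\|\le2r\}$. Hence $g\ge c\|f\|$ on $R$ for some $c>0$. Set $\delta\triangleq cr$.

Suppose that $\|x(s)-p\|\le r$ and $\|x(t)-p\|\ge2r$. Then, during some interval $[t_1,t_2]\subset[s,t]$, the solution passes within $R$ from the inner sphere to the outer one. By (7),

$$W(x(s))-W(x(t))\ge\int_{t_1}^{t_2}g(x(\tau))\,\mathrm{d}\tau\ge c\int_{t_1}^{t_2}\|\dot x(\tau)\|\,\mathrm{d}\tau\ge cr=\delta.\qquad\square$$

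*Convergence.* Let $x$ be a solution. Being bounded, it has an accumulation point $p\in L$ as $t\to\infty$. Take $r$ and $\delta$ as in proposition 1. Because $W(x(t))$ converges, there is a time $s$ with $\|x(s)-p\|\le r$ after which $W$ drops by less than $\delta$. Then $\|x(t)-p\|<2r$ for all $t\ge s$. As $r$ is arbitrarily small, $x(t)\to p$. Letting $t\to\infty$ in

$$x(t+1)-x(t)=\int_t^{t+1}f(x(\tau))\,\mathrm{d}\tau$$

gives $f(p)=0$. So an equilibrium point $x^e\in L$ exists. It is the only one, and every solution converges to it.

*Lyapunov stability.* Take $r$ and $\delta$ as in proposition 1, with $p=x^e$. Along every solution $W(x(t))$ decreases to $W(x^e)$, so

$$W(x(0))-W(x(t))\le W(x(0))-W(x^e),\qquad\forall t\ge0.$$

If $x(0)$ is close enough to $x^e$, the right hand side is less than $\delta$ and $\|x(0)-x^e\|\le r$. Proposition 1 with $s=0$ then gives $\|x(t)-x^e\|<2r$ for all $t\ge0$. Since $r$ is arbitrarily small, $x^e$ is stable.

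This completes the proof of the main result.

**Theorem 1.** *Let $U$ be continuously differentiable and strictly convex, with $\nabla U$ surjective. Let $b\in\operatorname{im}A$, and let $L$ be a translate of $\operatorname{im}A$. If $\tilde\lambda$ is continuously differentiable and satisfies (C1)–(C3), then (4) has exactly one equilibrium point $x^e$ in $L$. This point is globally asymptotically stable in $L$, and $\tilde y(\tilde\lambda(x^e))$ is the unique solution of $(\mathcal P)$.*

## 5 Special cases

### 5.1 Constraints with full row rank

If $A$ has full row rank, then $L=\mathbb{R}^N$ and every $b$ is admissible. Since $A^T$ is injective, (C3) is equivalent to the radial unboundedness of $\|\tilde\lambda\|$. The conditions (C1)–(C3) are thus exactly the conditions (C) of [2].

For $U(y)=\sum_iU_i(y_i)$, with each $U_i$ continuously differentiable and strictly convex and each $U_i'$ surjective, theorem 1 is [2, theorem 1]. For general $U$ it gives [2, theorem 3], without the assumption made there that $U$ is twice differentiable with a positive definite Hessian matrix.

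### 5.2 The minimum cost flow problem

Let $A$ be the incidence matrix of a connected directed network with $N>1$ nodes, let $\sum_ib_i=0$, and let $U$ be separable as above. Then $\operatorname{im}A=\{x:\sum_ix_i=0\}$. It contains $b$, and its translates are the sets $L_C=\{x:\sum_ix_i=C\}$.

The components of $A^T\lambda$ are the differences of $\lambda$ across the arcs, and any two nodes are joined by a path of at most $N-1$ arcs. Therefore

$$\max_{i,j}|\lambda_i-\lambda_j|\le(N-1)\|A^T\lambda\|.$$

Besides (C1) and (C2), it is assumed in [2] that $\max_{i,j}|\tilde\lambda_i-\tilde\lambda_j|$ is radially unbounded in each $L_C$. By the inequality above, this implies (C3) for $L=L_C$. Theorem 1, applied in each $L_C$, gives [2, theorem 2].

## 6 Conclusion

We have derived the three stability theorems of [2], under their original assumptions, from one elementary argument. Convexity supplies the Lyapunov function and its lower bound. Convexity and the conditions on the multiplier map leave room for at most one equilibrium point. One estimate on an annulus then shows that this point exists, attracts every solution and is stable.

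## A Appendix

### A.1 Continuity of $(\nabla U)^{-1}$ for a non-separable cost

Fix $y\in\mathbb{R}^M$ and $\varepsilon>0$. For each unit vector $u$, the function

$$\varphi_u(s)\triangleq u^T\big(\nabla U(y+su)-\nabla U(y)\big)$$

vanishes at $s=0$ and is strictly increasing, by strict convexity. By compactness, $m\triangleq\min_{\|u\|=1}\varphi_u(\varepsilon)>0$. Hence $\|y'-y\|\ge\varepsilon$ implies $\|\nabla U(y')-\nabla U(y)\|\ge m$. The surjective map $\nabla U$ is therefore injective, and its inverse is continuous.
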